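\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\Xs}{X^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle #1\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\tr}{tr}

\title{The Lifetime of Algorithmic Regularization\\ in Over-parameterized Matrix Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the implicit regularization of gradient descent in noiseless matrix sensing can expire, and we determine when.

Li, Ma and Zhang proved that, under the restricted isometry property (RIP), gradient descent on a $d\times d$ factor, started at $\alpha$ times an orthonormal matrix, is close to the low-rank target during a window of iterations. We construct instances with a rank-$7$ target, $\tilde O(d)$ measurements and an arbitrarily small RIP constant on which gradient descent recovers the target, then leaves it, and converges to a solution with zero training error and arbitrarily large test error. With step size $\eta$, the error reaches $\rho$ after $\tilde O(\rho/(\eta d^4\alpha^8))$ iterations. We also prove that for $\rho\le1$ no RIP instance can fail sooner, up to logarithmic factors. The worst-case lifetime of the regularization therefore scales as $\alpha^{-8}$.
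\end{abstract}

\section{Introduction}

An over-parameterized model can fit its training data in many ways, and most of them generalize poorly. Gradient descent often finds a good one without being told to. Matrix sensing is one of the few non-linear problems where this has been proved. Following the conjecture of Gunasekar et al.~\cite{gun}, Li, Ma and Zhang~\cite{lmz} showed that gradient descent with a small initialization recovers a low-rank matrix from RIP measurements, even though the model has full rank.

Their guarantee holds for a range of iterations with an upper end. The range is long when the initialization is small, and in their experiments the test error keeps falling. They take this as evidence that early stopping is unnecessary. It is natural to regard the upper end as an artifact of the proof: there is no noise to overfit, and the iterate already sits next to a global minimum.

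This paper shows that the upper end cannot be removed. It can be moved much later, and we find how much later up to logarithmic factors.

\subsection{Setup and Main Results}

Let $\Xs\in\R^{d\times d}$ be positive semidefinite of rank $r$, with $\norm{\Xs}=1$ and $\sigma_r(\Xs)=1/\kappa$. Given measurement matrices $A_1,\dots,A_m$, write $\cA(Z)=m^{-1/2}(\inner{A_i,Z})_{i\le m}$. We study the algorithm of~\cite{lmz}:
\begin{equation}\label{eq:gd}
f(U)=\tfrac14\norm{\cA(UU^\top-\Xs)}^2,\qquad U_0=\alpha B,\qquad U_{t+1}=U_t-\eta\nabla f(U_t),
\end{equation}
where $B\in\R^{d\times d}$ is orthonormal. Put $X_t=U_tU_t^\top$. For constant $r$ and $\kappa$, the main theorem of~\cite{lmz} gives $\norm{X_t-\Xs}_F^2\lesssim\alpha\sqrt d$ when $\log(d/\alpha)\lesssim\eta t\lesssim(d\alpha)^{-1/2}$. Our main result describes what can happen afterwards.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $k\ge14$, $0<\delta\le1/10$, $0<\alpha\le1/d$ and $\rho\ge d\alpha^2$. Put
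\[
\Lambda=\Big\lceil C_0+\frac k\delta+\log\frac{1+\rho}{\alpha}\Big\rceil
\]
and suppose $d\ge\Lambda^{C_0}$. Then there are a rank-$7$ orthogonal projection $\Xs$ and $m=O(kd/\delta^2)$ measurements with $(k,\delta)$-RIP such that, for every $B$ and every $0<\eta\le c$:
\begin{enumerate}
\item[(a)] $\norm{X_t-\Xs}_F\lesssim d\alpha^2$ whenever $\log(1/\alpha)\lesssim\eta t\le(d\alpha^2)^{-3}$;
\item[(b)] $\norm{X_t-\Xs}\ge\rho$ whenever $\eta t\ge\Lambda^{C_0}\rho\,(d\alpha^2)^{-4}$;
\item[(c)] $U_t$ converges and $f(U_t)\to0$.
\end{enumerate}
\end{thm}

The error $\rho$ may be any power of $d$, while $\Xs$ has trace norm $7$. So RIP and a small initialization do not force the limit of gradient descent to have even approximately minimal trace norm. The step size plays no role, since one instance works for all small $\eta$.

Our second theorem shows that the escape in (b) is essentially the fastest possible. It makes no assumption on how the iterate got close to $\Xs$.

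\begin{thm}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $\cA$ satisfy $(2r,1/10)$-RIP and let $\eta\le c$. Suppose that at some iteration $T$,
\[
\norm{X_T-\Xs}_F\le c/\kappa\qquad\text{and}\qquad\sum_{i>r}\sigma_i(U_T)^2\le\psi\le c/\kappa .
\]
Then for all $t$ with $\eta(t-T)\gtrsim\kappa\log(1/\psi)$ and $\kappa^2\psi^4\eta t\le1$,
\[
\norm{X_t-\Xs}_F\lesssim\psi+\kappa^2\psi^4\,\eta t .
\]
\end{thm}

The analysis of~\cite{lmz} supplies the hypothesis with $\psi=16d\alpha^2$ (Lemma~\ref{lem:lmz} below). The two theorems therefore match in the setting of that paper.

\begin{cor}\label{cor:sharp}
Let $c$ be a small absolute constant and $d$ be large. Let $r=7$, $\kappa=1$, $e^{-d^c}\le\alpha\le c/d$, $\delta=c/\log^2(d/\alpha)$, $\eta\le c\delta$ and $d\alpha^2\le\rho\le1$. Every instance with $(4r,\delta)$-RIP has Frobenius error $O(\rho)$ for
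\[
\log(d/\alpha)\lesssim\eta t\lesssim\frac{\rho}{d^4\alpha^8}.
\]
Some such instance has error at least $\rho$ for all $\eta t\ge\log^{O(1)}(d/\alpha)\cdot\rho/(d^4\alpha^8)$.
\end{cor}

For example, take $\alpha=d^{-5}$, the value suggested in~\cite{lmz}. Their guarantee ends at $\eta t\approx d^2$. The true worst-case time at which the error becomes constant is $\eta t=\tilde\Theta(d^{36})$.

Theorem~\ref{thm:lower} is a worst-case statement about RIP. The instance depends on $\alpha$, and its trajectory has an exact block structure that uses $X_0=\alpha^2\Id$. We claim nothing about escape for Gaussian measurements, for perturbed iterations, or in the limit $\alpha\to0$ with $\cA$ fixed. The exponent $C_0$ is large, and we have not tried to reduce it.

\paragraph{Insights of the analysis:} The proof in~\cite{lmz} lets the small singular values grow at a rate proportional to the residual. We show that, to leading order, a suitable distance to $\Xs$ does not grow at all. The only source of growth is the curvature of the set of rank-$r$ matrices. At distance $\psi$ it matters only after the loss has fallen to order $\psi^4$. Descent with so little loss left needs time $\psi^{-4}$ to travel a constant distance, and this explains the exponent.

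The harder part is to show that curvature can keep pushing for that long. The push is available only while some singular values are exponentially small, and using it makes them grow back. We design measurements under which gradient descent goes around a cycle that shrinks these singular values faster than it uses them up.

\medskip\noindent{\bf Organization:} Section~\ref{sec:prelim} collects tools and discusses earlier work. Section~\ref{sec:overview} explains the mechanism and proves Theorem~\ref{thm:upper}. Section~\ref{sec:lower} gives the construction and derives Theorem~\ref{thm:lower} from five propositions, which are proved in Appendices~\ref{app:main} and~\ref{app:rip}.

\paragraph{Notations:} We write $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$ for the spectral (or Euclidean), Frobenius and trace norms. The symbols $O(\cdot),\lesssim,\asymp,c,C$ refer to absolute constants that do not depend on $C_0$. We write $o(1)$ for a quantity that can be made as small as we wish by taking $C_0$ large, uniformly in all other parameters. In Section~\ref{sec:lower} and the appendices, $\Delta$ denotes the change in one iteration.

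\section{Preliminaries and Related Work}\label{sec:prelim}

Let $M$ be the symmetric part of $\cA^*\cA(UU^\top-\Xs)$. Then $\nabla f(U)=MU$, so $U_{t+1}=(\Id-\eta M_t)U_t$. Symmetrizing the $A_i$ changes neither $f$ nor the iterates. The run from $\alpha B$ equals the run from $\alpha\Id$ multiplied on the right by $B$, so we may take $B=\Id$.

\paragraph{Restricted isometry property:} The map $\cA$ satisfies $(k,\delta)$-RIP if
\[
(1-\delta)\norm Z_F^2\le\norm{\cA(Z)}^2\le(1+\delta)\norm Z_F^2
\]
for all $Z\in\R^{d\times d}$ of rank at most $k$. Splitting into rank-one terms then gives $\norm{\cA(Z)}\le\sqrt{1+\delta}\,\norm Z_*$ for every $Z$.

We quote two results. The second is needed only for Corollary~\ref{cor:sharp}.

\begin{lem}[{\cite[Lemma 5.4]{tu}}]\label{lem:tu}
For $Z,Y\in\R^{d\times r}$, with the minimum taken over orthogonal $O\in\R^{r\times r}$,
\[
2(\sqrt2-1)\,\sigma_r(Y)^2\min_O\norm{ZO-Y}_F^2\le\norm{ZZ^\top-YY^\top}_F^2 .
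\]
\end{lem}

\begin{lem}[{\cite[Theorems 4.1 and 4.2]{lmz}}]\label{lem:lmz}
Fix $r$ and $\kappa$, and let the constants depend on them. Assume $(4r,\delta)$-RIP with $\delta\le c/\log^2(d/\alpha)$, and let $\alpha\le c/d$ and $\eta\le c\delta$. At some $T=\Theta(\log(d/\alpha)/\eta)$ we have $\norm{X_T-\Xs}_F^2\lesssim\alpha\sqrt d$ and $\sigma_{r+1}(U_T)\le4\alpha$.
\end{lem}

We also use a standard consequence of the Polyak--\L ojasiewicz inequality.

\begin{lem}\label{lem:pl}
Suppose $F_t,\gamma_t\ge0$ satisfy $F_{t+1}\le F_t-\eta\gamma_t^2/2$ and $F_t\le A\gamma_t^2$ for $0\le t<T$. Then $F_T\le e^{-\eta T/(2A)}F_0$, and
\[
\sum_{t<T}\eta\gamma_t\le4\sqrt{AF_0},\qquad\sum_{t<T}\eta\sqrt{F_t}\le4A\sqrt{F_0}.
\]
\end{lem}
\begin{proof}
The first claim is immediate. For the others, sum the inequalities $\sqrt{F_t}-\sqrt{F_{t+1}}\ge\eta\gamma_t^2/(4\sqrt{F_t})\ge\eta\gamma_t/(4\sqrt A)\ge\eta\sqrt{F_t}/(4A)$.
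\end{proof}

\subsection{Related Work}

\paragraph{Recovery from a small initialization:} St\"oger and Soltanolkotabi~\cite{ss} extend~\cite{lmz} to random initializations, to all widths, and to an RIP constant independent of $\alpha$. Later work treats incremental learning~\cite{jin}, asymmetric factorizations~\cite{ssx,wind} and perturbed gradient descent~\cite{mlf}. For over-parameterized models, these results bound the error at a suitable stopping time. Zhuo et al.~\cite{zhuo} point out the bounded iteration range in~\cite{lmz}. They and Xiong, Ding and Du~\cite{xdd} prove convergence without early stopping, using a sample size or RIP order that grows with the width of the factor. Theorem~\ref{thm:lower} shows that, for~\eqref{eq:gd}, RIP at any constant multiple of the true rank cannot replace such an assumption. With noisy labels, early stopping is used to avoid fitting the noise~\cite{valid}. Our labels are exact.

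\paragraph{Counterexamples:} Razin and Cohen~\cite{rc} and Li, Luo and Lyu~\cite{lll} show that factorized gradient flow need not minimize the trace norm. Their examples lack RIP, and in them the flow prefers low rank to low norm. In ours the algorithm finds the low-rank solution and then abandons it. McRae and Zhang~\cite{mz} construct spurious critical points for over-parameterized matrix LASSO. Ding~\cite{ding} finds eighth-order growth near minimizers of over-parameterized Burer--Monteiro problems. Both are statements about landscapes. We know of no earlier example in which gradient descent leaves a recovered target under RIP, and of no earlier sharp bound on the time this takes.

Three devices in our construction are borrowed. Examples with good RIP are commonly obtained by modifying the identity operator in a few directions, as in~\cite{mz}. Diagonal coordinates that switch on one after another appear in the saddle-to-saddle dynamics of~\cite{pf}. Pairs of coordinates with a conserved product are standard for diagonal linear networks~\cite{wood}.

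\section{Proof Overview and Upper Bound}\label{sec:overview}

We first describe the construction informally. Let $\eps$ be $d\alpha^2$ up to a power of $\Lambda$. The iterate consists of seven $2\times2$ blocks, each with target $\mathrm{diag}(1,0)$, and a diagonal part. The diagonal part is constant on large groups of coordinates. Low-rank matrices are nearly orthogonal to such matrices, so RIP leaves us free to put almost any small quadratic penalty on the group values. We call these values \emph{registers}. There are four ideas.

\begin{enumerate}
\item \emph{A nearly singular block is a latch.} Suppose a block has entries $1,\eps P,\eps^2W$ and determinant $\mu$, so that $W=P^2+\mu/\eps^2$. Penalize $W-P$. While $\mu$ is negligible, $P=1$ is an isolated zero of the penalty, and it resists a force that pushes $P$ toward $0$. The price is that $\mu$ grows exponentially. The \emph{depth} $D=-\eps\log\mu$ falls at a rate equal to the force.
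\item \emph{A latch can inflate a register.} A penalty on $P-u$ makes a register $u$ grow until it matches $P$. If $u=1$ stands for a large piece of the diagonal, the error becomes large. Reaching error $\rho$ uses depth about $\rho/\eps$, far more than we have at the start.
\item \emph{Depth can be pumped.} Three more blocks hold a point $(p_1,p_2,p_3)$ of a triangle. We place a small bump in the loss at each vertex. While the point rests on bump $i$, block $i$ loses depth at rate $1$, the other two gain at rate $3/4$, and the latch gains at rate about $1$. If the point visits the vertices cyclically, each time staying $1.1$ times longer, all depths grow geometrically. The last three blocks are slack variables that switch off each bump away from its vertex.
\item \emph{Registers keep the schedule.} The visits are driven by $O(\log(\rho/\eps))$ registers that switch on in turn. The bumps are so flat that they do not disturb this clock.
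\end{enumerate}

The loss stays at $\eps^4$, up to a power of $\Lambda$, during the whole escape. This is why the construction matches the upper bound, which we prove next.

\subsection{Warm-up: Proof of Theorem~\ref{thm:upper}}

Write $\Xs=YY^\top$ with $Y\in\R^{d\times r}$, and let $h=\norm{\cA(UU^\top-\Xs)}=2\sqrt f$. For $V\in\R^{d\times r}$ with orthonormal columns, put
\[
Z=UV,\qquad H=Z-Y,\qquad E=U(\Id-VV^\top).
\]
Call $V$ \emph{aligned} if no rotation $VO$ has a smaller $\norm H_F$. Since $UU^\top=ZZ^\top+EE^\top$, RIP and Lemma~\ref{lem:tu} give, for aligned $V$,
\begin{equation}\label{eq:align}
\norm{ZZ^\top-\Xs}_F\lesssim h+\norm E_F^2,\qquad\norm H_F^2\lesssim\kappa\,(h+\norm E_F^2)^2 .
\end{equation}
We have $|\inner{M,S}|\lesssim h\norm S_*$ for all $S$, and in particular $\norm M\lesssim h$. Pairing $M$ with the identity $UU^\top-\Xs=ZH^\top+HZ^\top-HH^\top+EE^\top$ gives
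\begin{equation}\label{eq:pair}
\inner{\nabla f,2HV^\top}=h^2+\inner{M,HH^\top}-\inner{M,EE^\top},\qquad\inner{\nabla f,E}=\inner{M,EE^\top}.
\end{equation}

Suppose $\norm Z$, $\norm E_F$ and $h$ are $O(1)$. For any $G$ we have $UG^\top=Z(GV)^\top+EG^\top$, so $\norm{\cA(UG^\top+GU^\top)}\lesssim\norm G_F$. Hence $\norm{\nabla f}_F\lesssim h$, and the Hessian of $f$ is $O(1)$ on the unit Frobenius ball around $U$. For $\eta\le c$ this gives
\begin{equation}\label{eq:descent}
f(U_{t+1})\le f(U_t)-\tfrac\eta2\norm{\nabla f(U_t)}_F^2 .
\end{equation}
The estimates below maintain these $O(1)$ bounds by induction. At time $T$, the hypotheses and RIP give $h\lesssim c/\kappa$.

\paragraph{Stage 1: the residual falls to $O(\psi)$.} Take $V$ aligned and spanning the top $r$ right singular vectors of $U_t$. Suppose $\norm E_F^2\le2\psi$ and $h\ge C\psi$ with $C$ large. Then $\norm H_F^2\lesssim\kappa h^2$ by~\eqref{eq:align}, and $\inner{\nabla f,2HV^\top}\ge h^2/2$ by~\eqref{eq:pair}. So $f\lesssim\kappa\norm{\nabla f}_F^2$. By Lemma~\ref{lem:pl}, this stage lasts $O(\kappa\log(1/\psi)/\eta)$ steps and has $\sum\eta h_t\lesssim c$. One step multiplies each singular value by at most $1+O(\eta h_t)$, so the bound $\norm E_F^2\le2\psi$ persists. At the end, $h\lesssim\psi$ and $\norm H_F^2\lesssim\kappa\psi^2\le\psi$.

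\paragraph{Stage 2: a potential does not increase.} Define
\[
\Phi(U)=\min_V\Big(\norm H_F^2+\tfrac12\norm E_F^2\Big).
\]
After Stage 1 we have $\Phi\lesssim\psi$. The minimizing $V$ is aligned. With $V$ fixed, the expression in parentheses has gradient $2HV^\top+E$. The weight $1/2$ is chosen so that the two terms $\inner{M,EE^\top}$ in~\eqref{eq:pair} cancel. Using~\eqref{eq:align} and $\kappa h\lesssim c$, we get
\[
\Phi_{t+1}\le\Phi_t-\eta\big(h_t^2+\inner{M,HH^\top}\big)+\eta^2\norm{\nabla f}_F^2\le\Phi_t-\eta h_t\big(h_t/2-C\kappa\Phi_t^2\big).
\]
Thus $\Phi$ does not increase until the first time $T'$ at which $h\le C'\kappa\psi^2$, for a suitable constant $C'$. Possibly $T'=\infty$.

\paragraph{Stage 3: little loss is left.} For $t\ge T'$, Cauchy--Schwarz and~\eqref{eq:descent} give
\[
\norm{U_t-U_{T'}}_F^2\le2\eta t\,f(U_{T'})\lesssim\kappa^2\psi^4\eta t .
\]
The function $\sqrt\Phi$ is $1$-Lipschitz, so $\Phi_t\lesssim\psi+\kappa^2\psi^4\eta t$. In Stages 2 and 3 we have $h_t\lesssim\psi$, and $\norm{X_t-\Xs}_F\lesssim h_t+\Phi_t$ by~\eqref{eq:align}. This proves the theorem.\qed

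\section{Proof Outline of the Lower Bound}\label{sec:lower}

\paragraph{Parameters.} Set
\begin{gather*}
\sigma=\Lambda^{-6},\qquad\lambda=\Lambda^{-7},\qquad\beta=\Lambda^{-8},\qquad\nu=\Lambda^{-14},\\
K=\Lambda^{100},\qquad\omega=K^{-1/2},\qquad\theta=K^{-4},\qquad n=\lfloor d/30\rfloor,\qquad\eps=\frac{n\alpha^2}{K^3},\qquad\iota=\frac{\Lambda^2\alpha^2}{\eps}.
\end{gather*}
The relations that matter most are $\sqrt\nu=\sigma/\Lambda$, $\lambda\sigma=\Lambda\nu$ and $\lambda\sigma^{3/2}=\nu/\Lambda^2$. Our assumptions give $\eps,\iota\le\Lambda^{-C_0/2}$ and $\log(1/\eps)\lesssim\Lambda$.

\paragraph{Blocks and registers.} The first $14$ coordinates form seven pairs, indexed by $l=0,\dots,6$. For a matrix $Z$, let $Z^l$ be the symmetric part of its $l$-th $2\times2$ diagonal block. The target $\Xs$ equals $\mathrm{diag}(1,0)$ on each block and is zero elsewhere.

The other coordinates are split into groups $I_x$, one for each register $x$. A register has an \emph{inertia} $R_x$, and we identify it with the linear functional
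\[
x(Z)=\frac{1}{\eps R_x}\sum_{i\in I_x}Z_{ii}.
\]
All registers vanish at $\Xs$. They are listed below.
\[
\begin{array}{l|c|c|c}
\text{register }x&|I_x|&R_x&\text{value at }X_0\\\hline
v_l^+\quad(0\le l\le6)&n&K^3&1\\
v_l^-\quad(0\le l\le6)&2n&K^3&2\\
z_j\quad(0\le j\le N)&\Lambda^2&R_j&\iota/R_j\\
s_1,s_2,s_3&\Lambda^2&\Lambda^2&\iota/\Lambda^2\\
u&\Lambda^2&2\Lambda^2\rho/\eps&\iota/R_u\\
z&\text{the rest}&|I_z|\alpha^2/(\eps(1+\sqrt\nu))&1+\sqrt\nu
\end{array}
\]
We call $z_j,s_i,u$ the \emph{small} registers. These together with $z$ are the \emph{ordinary} registers. For a small register put $L_x=R_x\log(R_x/\iota)$, and abbreviate $L_{z_j}$ to $L_j$. The $R_j$ are defined by
\[
R_0=\Lambda^2,\qquad L_{j+1}-L_j=\chi_j:=\Lambda^{70}\,1.1^j/10,
\]
and $N$ is the largest integer with $2N\chi_{N-1}\le L_u$. Since $R_u\ge\Lambda^2K^3$ and $\log(R_u/\iota)\lesssim\Lambda$, we have
\[
200\le N\lesssim\Lambda,\qquad L_u\le3N\chi_{N-1},\qquad\Lambda^{69}\lesssim R_j\le R_u\ \ (1\le j\le N),\qquad K^3\asymp R_z\le R_u .
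\]

\paragraph{Measurements.} Define the following linear functionals, where $i,i'\in\{1,2,3\}$:
\begin{gather*}
p_i=\frac{z_N}3+\sum_{j<N,\ j\equiv i\ (\mathrm{mod}\ 3)}z_j,\qquad(P_0,\dots,P_6)=(z,p_1,p_2,p_3,s_1,s_2,s_3),\\
W_l=K^2(v_l^+-v_l^-),\qquad\zeta=\sum_jz_j-z,\qquad\ell=\sum_j\Big(2-\frac jN\Big)z_j-\beta\sum_is_i-u,\\
b_i=W_{3+i}+\frac34\sum_{i'\ne i}W_{i'}-W_i+2p_i-(1-\sigma)z .
\end{gather*}
Let $\cA_1(Z)\in\R^{27}$ consist of the numbers
\[
\Big(Z^l_{11},\ \sqrt2\,(Z^l_{12}-\eps P_l),\ Z^l_{22}-\eps^2W_l\Big)_{0\le l\le6}\quad\text{and}\quad\eps^2\sqrt\theta\,\Big(W_0-z,\ \zeta,\ (\sqrt\lambda\,b_i)_{i\le3},\ \sqrt\nu\,\ell\Big).
\]
Let $\mathcal V$ be the space of block-diagonal matrices that are symmetric on each pair and a multiple of the identity on each $I_x$. The remaining measurements only serve to establish RIP.

\begin{prop}[RIP]\label{prop:rip}
There is a linear map $\cA_2$ with $O(kd/\delta^2)$ outputs that vanishes on $\mathcal V$, such that $\cA=(\cA_1,\cA_2)$ satisfies $(k,\delta)$-RIP.
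\end{prop}

The range of $\cA_1^*$ lies in $\mathcal V$. By induction $X_t,M_t\in\mathcal V$ for all $t$, so $\cA_2$ never affects the run. From now on all functionals are evaluated at $X_t$. Put
\[
Q=\tfrac12(W_0-z)^2+\tfrac12\zeta^2+\tfrac\lambda2\sum_ib_i^2+\tfrac\nu2\ell^2,\qquad F=\frac{2f}{\eps^4\theta},\qquad\mu_l=\frac{\det X^l}{X^l_{11}},\qquad D_l=-\eps\log\mu_l .
\]
We view $Q$ as a function of the $W_l$ and the ordinary registers. The first phase of the run recovers the target and gives each block some depth.

\begin{prop}[Fast phase]\label{prop:fast}
At some $T\lesssim\log(1/\alpha)/\eta$, the hypotheses of Theorem~\ref{thm:upper} hold with $\psi\asymp d\alpha^2$. At some $t_0\lesssim1/(\eta\eps^3)$ we have
\[
F\le1,\qquad D_l\ge K/20,\qquad v_l^+v_l^-=2-o(1),\qquad z=1+(1+o(1))\sqrt\nu,
\]
and $R_x\log x=-L_x+O(\Lambda)$ for every small register $x$.
\end{prop}

After $t_0$ we use the slow time $\tau=2\eta\eps^3\theta\,(t-t_0)$. All quantities are step functions of $\tau$, and integrals over $\tau$ are sums over iterations. Define
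\[
\pi_l=\frac{\partial Q}{\partial W_l},\qquad g_x=\frac{\partial Q}{\partial x}+2\sum_l\pi_lP_l\frac{\partial P_l}{\partial x},\qquad\gamma=\frac{\norm{\nabla f}_F}{\eps^{7/2}\theta},\qquad e=\omega(\gamma+\sqrt F).
\]
Here $g_x$ is the force that the ordinary register $x$ would feel under the constraints $W_l=P_l^2$. The next proposition says that these constraints are in effect under the condition
\begin{equation}\label{eq:H}
D_l\ge1\text{ for all }l,\quad\text{and the ordinary registers sum to at most }100 .
\end{equation}

\begin{prop}[Slow dynamics]\label{prop:slow}
As long as~\eqref{eq:H} has held since $t_0$, for all $l$ and all ordinary $x$,
\begin{gather}
\Delta F\le-\tfrac12\gamma^2\Delta\tau,\qquad Q\le F\le(1+o(1))Q+\gamma^2,\qquad W_l=P_l^2+O(\omega),\label{eq:s1}\\
R_x\,\Delta\log x=-(g_x+O(e))\,\Delta\tau,\qquad|g_x|\le\gamma\sqrt{R_x/x}+O(e),\label{eq:s2}\\
\Delta D_l=(\pi_l+O(e))\,\Delta\tau.\label{eq:s3}
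\end{gather}
Moreover, $u$ increases whenever $\ell>0$.
\end{prop}

The core of the proof is that the cycle sustains~\eqref{eq:H} until $u$ is large.

\begin{prop}[Escape]\label{prop:escape}
The register $u$ first reaches $1/2$ at a time $\tau_2\asymp L_u/\nu$, and~\eqref{eq:H} holds until then. At time $\tau_2$ we have $F\le3\nu$, $z=1+O(\sqrt\nu)$, $D_l\gtrsim\Lambda L_u$ for all $l$, and
\[
R_j\log z_j\le-c\,(L_u/N+L_j)\qquad\text{for all }j<N .
\]
\end{prop}

\begin{prop}[Convergence]\label{prop:conv}
For all $\tau\ge\tau_2$ we have $u\ge1/2$. The iterates converge and $f\to0$.
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Proposition~\ref{prop:rip} gives RIP. Part (a) follows from Proposition~\ref{prop:fast} and Theorem~\ref{thm:upper}. Part (c) is contained in Proposition~\ref{prop:conv}. For $\tau\ge\tau_2$, the diagonal entries of $X_t-\Xs$ on $I_u$ equal $\eps R_uu/\Lambda^2=2\rho u\ge\rho$. The time $\tau_2$ corresponds to
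\[
\eta t\lesssim\frac1{\eps^3}+\frac{L_u}{\nu\eps^3\theta}\lesssim\frac{\Lambda^{17}K^4\rho}{\eps^4}\lesssim\frac{\Lambda^{1617}\rho}{(d\alpha^2)^4},
\]
which gives part (b).
\end{proof}

\section{Conclusions}

Under RIP alone, the regularization supplied by a small initialization is a property of a long stretch of the trajectory. It need not survive in the limit. In the worst case the stretch ends at $\eta t=\tilde\Theta(\norm{U_0}_F^{-8})$.

Our construction uses seven blocks, and we do not know whether a rank-one target admits the same behavior. It would also be interesting to know whether a Gaussian initialization, drawn after the measurements are fixed, has a longer lifetime.

\appendix
\section{Proof of Main Propositions}\label{app:main}

Several arguments below are inductions over iterations. We assume some bounds up to the current step and recover them with room to spare. This suffices because a single step changes each register by a factor $1+o(1)$ and each depth by $o(1)$.

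\subsection{Basic Identities}

On block $l$, the matrix $M_t$ equals
\[
M^l=X^l-\begin{pmatrix}1&\eps P_l\\\eps P_l&\eps^2W_l\end{pmatrix}.
\]
In this appendix $h^2=\sum_l\norm{M^l}_F^2$, so that $F=Q+h^2/(2\eps^4\theta)$. On $I_x$, the matrix $M_t$ is a scalar $M_x$, and one step multiplies $x$ by $(1-\eta M_x)^2$. Differentiating gives
\begin{equation}\label{eq:Mx}
R_xM_x=-2\sum_lM^l_{12}\frac{\partial P_l}{\partial x}+\eps^3\theta\frac{\partial Q}{\partial x}\quad(x\text{ ordinary}),\qquad M_{v_l^\pm}=\pm\frac\eps K\big(\eps^2\theta\pi_l-M^l_{22}\big).
\end{equation}

The trace of $Z$ on $I_x$ enters $\cA_1(Z)$ with a coefficient vector of norm $O(1/R_x)$. This has two consequences. First, $R_x|M_x|\lesssim\sqrt f$ for every register. Second, the descent inequality~\eqref{eq:descent} holds whenever $f\le2$ and the registers sum to at most $\Lambda$. To see this, parameterize $U$ isometrically by its seven blocks and the numbers $\sqrt{\eps R_xx}$. In these variables $\cA_1(UU^\top-\Xs)$ is a quadratic map with $O(1)$ second derivative. Its first derivative is $O(1)$ because the blocks are bounded and $\sum_x\eps x/R_x\le1$. So $f$ has $O(1)$ gradient and Hessian on a unit ball around the iterate.

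We drop the index $l$ when it is clear, and write
\[
X^l=\begin{pmatrix}a&aq\\aq&aq^2+\mu\end{pmatrix},\qquad\varphi=M^l\binom1q=\binom{M_{11}+qM_{12}}{M_{12}+qM_{22}}.
\]
Then
\begin{gather}
M_{22}=\mu+(M_{12}+\eps P)^2/a-\eps^2W,\label{eq:M22}\\
\begin{split}
\norm{\nabla f}_F^2={}&\sum_l\Big(a\norm\varphi^2+\mu(M_{12}^2+M_{22}^2)+K\eps^3(v^++v^-)(M_{22}-\eps^2\theta\pi)^2\Big)\\&+\sum_{x\text{ ordinary}}\eps R_x\,x\,M_x^2 .
\end{split}\label{eq:grad}
\end{gather}
Suppose $h$ is below a small constant and $P=O(1)$. Then $a=1+O(h)$, and
\begin{equation}\label{eq:basic}
q=\eps P+O(h),\qquad h^2\lesssim\sum_l(\norm\varphi^2+M_{22}^2),\qquad|W-P^2|\lesssim(h+\mu)/\eps^2 .
\end{equation}
One step multiplies $\det X^l=a\mu$ by $\det(\Id-\eta M^l)^2$, and replaces $a$ by $(1-\eta\varphi_1)^2a+\eta^2M_{12}^2\mu$. Hence
\begin{equation}\label{eq:mu}
\Delta\log\mu=-2\eta(M_{22}-qM_{12})+O(\eta^2h^2)=-2\eta M_{22}+O(\eta h(\eps+h)).
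\end{equation}
Finally, one step multiplies $v^+v^-$ by $(1-\eta^2M_{v^+}^2)^2$. While $v^+v^-\ge1$ we have $\eps M_{v^+}^2\le\norm{\nabla f}_F^2$. So by~\eqref{eq:descent},
\begin{equation}\label{eq:prod}
\text{once }f\le\eps^2,\text{ the total further change of }v^+v^-\text{ is }o(1).
\end{equation}

\subsection{Proof of Proposition~\ref{prop:fast}}

There are three stages. We will see that $\sum\eta\sqrt f\lesssim\Lambda$ over the first two. Hence $R_x\log x$ changes by $O(\Lambda)$ there, and every register stays within a factor $1+o(1)$ of its initial value. In particular $|P_l|\le2$, $|W_l|\le2K^2$ and $\theta Q\lesssim1$. Note that $f(U_0)=7/4+o(1)$.

\paragraph{Stage 1: the signal grows.} Let $w_1,w_2$ be the rows of a block $U^l$ of $U$, so that $a=\norm{w_1}^2$. Their updates are
\begin{align*}
w_1&\leftarrow(1+\eta-\eta a)w_1-\eta M_{12}w_2,\\
w_2&\leftarrow w_2\big(\Id-\eta(U^l)^\top U^l\big)+\eta\eps Pw_1+\eta\eps^2Ww_2 .
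\end{align*}
So $\Delta\norm{w_2}\lesssim\eta\eps(\norm{w_1}+\norm{w_2})$. For $\eta t\lesssim\Lambda$ this gives $\norm{w_2}\lesssim\alpha+\eps\Lambda$, and hence $M_{12}=o(1)$. While $\norm{w_2}\le\norm{w_1}$, each step multiplies $\norm{w_1}$ by $1+\eta(1-a+o(1))$. The inequality $\norm{w_2}\le\norm{w_1}$ holds initially and persists: if $a\le1/2$ then $w_1$ grows by a factor at least $1+\eta/3$, and otherwise we use $\norm{w_2}=o(1)$.

After $O(\log(1/\alpha)/\eta)$ steps, every $a$ is therefore within any prescribed constant of $1$. At that time $\sqrt f$ and $\norm{X_t-\Xs}_F$ are below any prescribed constant. Deleting the seven rows $w_1$ from $U_t$ leaves a matrix of squared Frobenius norm $O(d\alpha^2)$. This proves the first claim.

\paragraph{Stage 2: the blocks become nearly singular.} This stage lasts while $h\ge CK^2\eps^2$, with $C$ large. Then $f\asymp h^2$. We claim that $\norm{\nabla f}_F^2\gtrsim h^3$.

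Take the block with the largest $\norm{M^l}_F$. If $\norm\varphi\ge\norm{M^l}_F/4$, the claim follows from~\eqref{eq:grad}. Otherwise $|M_{11}|,|M_{12}|\le0.3\norm{M^l}_F$, because $q$ is small, and so $|M_{22}|\gtrsim h$. By~\eqref{eq:M22}, $\mu\ge|M_{22}|-O(h^2+K^2\eps^2)\gtrsim h$. The claim again follows from~\eqref{eq:grad}.

Thus $\Delta f^{-1/2}\gtrsim\eta$ and $-\Delta\log f\gtrsim\eta\sqrt f$. The stage takes $O(1/(\eta\eps^2))$ steps and has $\sum\eta\sqrt f\lesssim\log(1/\eps)\lesssim\Lambda$. At its end $\sqrt f\lesssim K^2\eps^2$.

\paragraph{Stage 3: the blocks gain depth.} This stage lasts until $F\le1$. We maintain three bounds: each ordinary register is within a factor $1.01$ of its initial value, $1.99\le v^+v^-\le2$, and
\begin{equation}\label{eq:cons}
\eps\log\mu+K\log v^+\le1 .
\end{equation}
The left side of~\eqref{eq:cons} is at most $o(1)$ when the stage begins.

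If $v^+\ge1.1$, then $\mu\le\exp(-1/\eps)$ by~\eqref{eq:cons}. If $v^+<1.1$, then $W\le-0.7K^2$, and~\eqref{eq:M22} gives $|W|\le h/\eps^2$. Using~\eqref{eq:basic} in the first case, we find that in both cases
\[
|W-P^2|\lesssim h/\eps^2+o(1).
\]
In particular $|W|\lesssim K^2$, so $v^\pm=O(1)$. If every $W_l$ is replaced by $P_l^2$, the value of $Q$ is at most $0.55$. Hence $Q\le0.6+O(h^2/\eps^4)$.

While $F>1$, it follows that $f\lesssim h^2$, and then $\eps^2\theta|\pi|\lesssim\sqrt\theta\,h$. Now~\eqref{eq:grad} and~\eqref{eq:basic} give $\norm{\nabla f}_F^2\gtrsim K\eps^3f$. By Lemma~\ref{lem:pl}, the stage takes $O(1/(\eta\eps^3))$ steps, and
\[
\sum\eta\sqrt f\lesssim K/\eps,\qquad\sum\eta\norm{\nabla f}_F\lesssim\sqrt{K^3\eps}=o(1).
\]

We now recover the three bounds. Since $M_{12}=\varphi_2-qM_{22}$, we have $\sum\eta|M^l_{12}|\lesssim o(1)+K\max P_l$. For $l\ge1$ this is $o(1)$, because $P_l\lesssim N\iota$. The term $\eps^3\theta\,\partial Q/\partial x$ in~\eqref{eq:Mx} is $O(\eps\sqrt{\theta f})$, so it contributes $O(K\sqrt\theta)=o(1)$ in total. Thus $R_x\log x$ changes by $o(1)$ for small $x$, and $R_z\log z$ changes by $O(K)$. The product $v^+v^-$ is controlled by~\eqref{eq:prod}. In the increment of the left side of~\eqref{eq:cons}, the terms $\mp2\eta\eps M_{22}$ from~\eqref{eq:mu} and~\eqref{eq:Mx} cancel. What remains is $O(\eta\eps(\eps+\sqrt\theta)\sqrt f)$, which sums to $o(1)$.

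Let $t_0$ be the end of the stage. There $h\le\sqrt{2\theta}\,\eps^2$, which rules out the case $v^+<1.1$. So~\eqref{eq:cons} gives $D_l\ge K\log1.1-1\ge K/20$.\qed

\subsection{Proof of Proposition~\ref{prop:slow}}

Assume inductively that $F\le1$ and, by~\eqref{eq:prod}, that $v^+v^-=2-o(1)$. Then $h\le\eps^2\sqrt{2\theta F}$, and $\mu\le\exp(-1/\eps)$ by~\eqref{eq:H}. So~\eqref{eq:basic} gives $W=P^2+O(\omega)$. Hence $v^\pm=O(1)$ and~\eqref{eq:descent} applies. After rescaling it reads $\Delta F\le-\gamma^2\Delta\tau/2$.

Each term of~\eqref{eq:grad} is at most $\eps^7\theta^2\gamma^2$. Therefore
\[
\norm\varphi\lesssim\eps^{7/2}\theta\gamma,\qquad M_{22}=\eps^2\theta\,(\pi+O(\omega\gamma)),\qquad|R_xM_x|\le\eps^3\theta\,\gamma\sqrt{R_x/x}.
\]
Since $|\pi|\lesssim\sqrt Q$, these bounds and~\eqref{eq:basic} give $F-Q\lesssim\theta(Q+\gamma^2)$. This completes~\eqref{eq:s1}.

Next, $M_{12}=\varphi_2-qM_{22}=-\eps^3\theta\,(P\pi+O(e))$. By~\eqref{eq:Mx}, $R_xM_x=\eps^3\theta\,(g_x+O(e))$. We also have $R_x\Delta\log x=-2\eta R_xM_x+O(\eta^2f)$, and $\eta^2f\lesssim e\,\Delta\tau$. This proves~\eqref{eq:s2}. Equation~\eqref{eq:s3} follows from~\eqref{eq:mu}, because $\eta\eps^2h\lesssim e\,\Delta\tau$. The last claim holds since $R_uM_u=-\eps^3\theta\nu\ell$ exactly.\qed

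\subsection{Proof of Proposition~\ref{prop:escape}}

We work up to the first time at which $u\ge1/2$ or~\eqref{eq:H} fails, and show that~\eqref{eq:H} does not fail. Written out, the multipliers and forces are
\begin{gather}
\pi_0=W_0-z,\qquad\pi_i=\lambda\Big(\frac34\sum_{i'\ne i}b_{i'}-b_i\Big),\qquad\pi_{3+i}=\lambda b_i,\nonumber\\
g_u=-\nu\ell,\qquad g_{s_i}=2\lambda b_is_i-\nu\beta\ell,\qquad g_z=(2z-1)\pi_0-\zeta-(1-\sigma)\lambda\sum_ib_i,\label{eq:forces}\\
g_{z_j}=\zeta+\nu\Big(2-\frac jN\Big)\ell+\sum_i\frac{\partial p_i}{\partial z_j}\Gamma_i,\qquad\Gamma_i:=2\lambda\Big((1-p_i)b_i+\frac34p_i\sum_{i'\ne i}b_{i'}\Big).\nonumber
\end{gather}
All of them are $O(1)$. By~\eqref{eq:s1}, $\int\gamma^2\le2$. So over any interval of length $S$ we have $\int e\lesssim\omega(1+S)$.

This yields a \emph{barrier principle} for a small register $x$. Suppose that $g_x\le-g$ whenever $x\le x_0$, where $g\ge\Lambda^{-23}$ and $x_0\le1$. By~\eqref{eq:s2}, $x$ reaches $x_0$ within time $O(R_x(1+|\log x|)/g)$, and afterwards stays above $(1-o(1))x_0$. The same reasoning gives upper barriers.

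We first bound the registers. From $Q\le1$ and $W_0=z^2+O(\omega)$ we get $z\le1.8$ and $\sum_jz_j\le3.3$. Then $b_i\ge s_i^2-7$, so $g_{s_i}\ge\lambda$ when $s_i\ge3$. Hence $s_i\le4$, and the ordinary registers sum to less than $20$. Only the depths in~\eqref{eq:H} remain to be controlled.

\paragraph{Step 1: the bumps.} Call a time \emph{calm} if $\tau\ge\Lambda^{26}$ and $\gamma\le\Lambda^{-32}$. The other times have total length $O(\Lambda^{64})$. Put $\Theta_i=b_i-s_i^2$ and $\bar p_i=\sum_{i'\ne i}p_{i'}$.

\begin{lem}\label{lem:bump}
Suppose that at a calm time $\ell\ge1/3$, $\min_is_i\ge\Lambda^{-16}$ and $|z-1|+|\zeta|\lesssim\sqrt\nu$. Then
\[
0<b_i=\max(\Theta_i,0)+O(\Lambda^{-10}),\qquad\Theta_i=(1+o(1))\sigma+\frac34\sum_{i'\ne i}p_{i'}^2-\bar p_i^{\,2},\qquad|\Gamma_i|\lesssim\Lambda^{-16}.
\]
In particular $b_i\le(1+o(1))\sigma$.
\end{lem}
\begin{proof}
By~\eqref{eq:s2}, $|g_{s_i}|\lesssim\Lambda^{-23}=o(\nu\beta)$. So $0<b_is_i\lesssim\nu\beta/\lambda=\Lambda^{-15}$. Hence
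\[
b_i-\max(\Theta_i,0)=\min(b_i,s_i^2)\le(b_is_i)^{2/3}\lesssim\Lambda^{-10}.
\]
The formula for $\Theta_i$ follows from $W_l=P_l^2+O(\omega)$, $1-p_i=\bar p_i+O(\sqrt\nu)$ and $\sqrt\nu=o(\sigma)$. It implies $\Theta_i\le(1+o(1))\sigma-\bar p_i^{\,2}/4$. So $\Theta_i>0$ only if $\bar p_i$ and $|1-p_i|$ are $O(\sqrt\sigma)$. Every term of $\Gamma_i$ is therefore $O(\lambda\sigma^{3/2}+\lambda\Lambda^{-10})$.
\end{proof}

\paragraph{Step 2: start-up.} For $\tau\le\Lambda^{65}$, the registers of large inertia barely move. Namely, $z=1+(1+o(1))\sqrt\nu$, and $u,z_1,\dots,z_N\le\iota$. Thus $g_{z_0}=z_0-1+o(1)$. By the barrier principle, $z_0\ge0.8$ and $\ell\ge1$ from time $O(\Lambda^3)$ until time $\Lambda^{65}$. At time $O(\Lambda^3)$ we still have $|\log s_i|\lesssim\Lambda$.

Whenever $\ell\ge1/3$ and $s_i\le2\Lambda^{-16}$, we have $g_{s_i}\le-\nu\beta/4$. So $s_i\ge\Lambda^{-16}$ from time $O(\Lambda^{25})$ on, for as long as $\ell\ge1/3$.

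Let $\tau_1\lesssim\Lambda^{64}$ be the first calm time. There $|g_{z_0}|\lesssim\Lambda^{-31}$, so $|\zeta|\lesssim\lambda=\sqrt\nu$. Lemma~\ref{lem:bump} applies and improves this to $|\zeta|\lesssim\nu$. Then $\ell=2+o(1)$ and $Q=(\frac12+2+o(1))\nu$. By~\eqref{eq:s1},
\[
F\le3\nu\qquad\text{for all }\tau\ge\tau_1 .
\]
Consequently $|\zeta|$ and $|z^2-z|$ are $O(\sqrt\nu)$. Since $z$ moves in small steps, it stays at $1+O(\sqrt\nu)$. So $\sum_jz_j=1+O(\sqrt\nu)$ and $1/3\le\ell\le3$. Lemma~\ref{lem:bump} therefore applies at every calm time.

\paragraph{Step 3: the clock.} Define
\[
\chi(\tau)=\frac\nu N\int_0^\tau\ell,\qquad\xi(\tau)=-\int_0^\tau\zeta-2N\chi(\tau).
\]
After $\tau_1$, the clock $\chi$ increases at rate $\asymp\nu/N$. Sum~\eqref{eq:s2}, and use $\int_0^\tau|\Gamma_i|\lesssim\Lambda^{64}+\Lambda^{-16}\tau$ and $N\lesssim\Lambda$. We obtain
\begin{align}
R_j\log z_j&=\xi+j\chi-L_j+O(\Lambda^{64}+|\chi|/\Lambda),\label{eq:timer}\\
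R_u\log u&=(1+o(1))N\chi-L_u+O(\Lambda^{64}).\label{eq:payload}
\end{align}
Recall that $2N\chi_{N-1}\le L_u\le3N\chi_{N-1}$ and $R_u=o(L_u)$. By~\eqref{eq:payload}, $u=o(1)$ while $\chi\le1.5\chi_{N-1}$. Also $u$ reaches $1/2$ when $N\chi=(1+o(1))L_u$, unless~\eqref{eq:H} fails first. In particular $\chi\le3.1\chi_{N-1}$ throughout.

For $1\le j<N$, let \emph{visit} $j$ be the period when $1.0001\chi_{j-1}\le\chi\le0.9999\chi_j$. Let visit $N$ be the period when $\chi\ge1.0001\chi_{N-1}$. During visit $j$, for $j'\ne j$,
\[
(j\chi-L_j)-(j'\chi-L_{j'})\gtrsim\chi+L_{j'} .
\]
Indeed, the left side is at least $\chi-\chi_{j-1}$ if $j'<j$, and at least $\chi_{j'-1}-\chi$ if $j'>j$, while $L_i\lesssim\chi_{i-1}$ for all $i\ge1$. We also have $R_j\log z_j\lesssim\sqrt\nu L_j=o(\chi)$, and the error in~\eqref{eq:timer} is $o(\chi)$. Subtracting two copies of~\eqref{eq:timer} gives
\begin{equation}\label{eq:gap}
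R_{j'}\log z_{j'}\le-c(\chi+L_{j'}),\qquad\text{and so}\qquad z_{j'}\le\iota^{\,c}\le\Lambda^{-10}.
\end{equation}
During visit $j<N$ we thus have $\ell=2-j/N+o(1)$. By Lemma~\ref{lem:bump}, at its calm times $b_i=(1+o(1))\sigma$ for $i\equiv j$, and $b_i=o(\sigma)$ for the other two indices. During visit $N$, every $p_i$ is $1/3+o(1)$, so every $b_i$ is $o(\sigma)$ at calm times.

Equation~\eqref{eq:timer} also bounds $\xi$. Taking $j=0$ gives $\xi\lesssim\Lambda^{64}+|\chi|$. After $\tau_1$, some $z_j$ is at least $1/(2N+2)$. For that index $R_j\log z_j+L_j\ge0$, so $-\xi\lesssim\Lambda^{64}+N|\chi|$. Hence
\begin{equation}\label{eq:zeta}
\Big|\int_0^\tau\zeta\Big|\lesssim\nu\tau+\Lambda^{64}.
\end{equation}

\paragraph{Step 4: all depths grow.} We claim that for every $l$,
\begin{equation}\label{eq:gain}
\int_0^\tau\pi_l\ge c\lambda\sigma\tau-O(\Lambda^{72}).
\end{equation}

\emph{Blocks $1$ to $6$.} Times that are not calm contribute $O(\Lambda^{64})$ in total, and we leave them out of the accounting. For $1\le j<N$, let \emph{round} $j$ run from the start of visit $j$ to the start of visit $j+1$. Put
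\[
G_j=\lambda\sigma\,\frac{N(\chi_j-\chi_{j-1})}{\nu\,(2-j/N)} .
\]
Then $1.1\le G_{j+1}/G_j\le1.11$ and $G_1\lesssim\Lambda^{72}$. During round $j$ we have $G_j\asymp\lambda\sigma\tau$. The period before round $1$ contributes $O(G_1)$.

In units of $\chi_j-\chi_{j-1}$, the clock advances by $0.9979$ during visit $j$, and by $0.0022$ during the rest of round $j$. In the latter part $\ell\ge1-o(1)$. So over round $j$, the integral of $\lambda b_i$ lies in $[0.99G_j,1.01G_j]$ if $i\equiv j$, and in $[0,0.01G_j]$ otherwise. This proves~\eqref{eq:gain} for $\pi_{3+i}=\lambda b_i$ up to the start of visit $N$.

Now consider $\int\pi_i$. In a round $j\not\equiv i$ it gains at least $0.73G_j$, and it never falls more than $0.01G_j$ below its value at the start of the round. In a round $j\equiv i$ it loses at most $1.01G_j$. Over three consecutive rounds ending with $j\equiv i$, the net gain is at least
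\[
\Big(\frac{0.73}{1.11^2}+\frac{0.73}{1.11}-1.01\Big)G_j\ge0.2\,G_j .
\]
During the next three rounds, the integral never falls by more than $0.02G_j$ from its value at the end of round $j$. This proves~\eqref{eq:gain} for $\pi_i$ up to the start of visit $N$.

Visit $N$ lengthens $\tau$ by at most a constant factor. At its calm times $|\pi_l|=o(\lambda\sigma)$ for $l\ge1$. So~\eqref{eq:gain} continues to hold, with a smaller $c$.

\emph{Block $0$.} By~\eqref{eq:s2}, \eqref{eq:forces} and~\eqref{eq:zeta}, for $\tau'\le\tau$,
\begin{equation}\label{eq:z}
R_z\log\frac{z(\tau)}{z(\tau')}=-\int_{\tau'}^\tau\Big((2z-1)\pi_0-(1-\sigma)\lambda\sum_ib_i\Big)+O(\nu\tau+\Lambda^{64}).
\end{equation}
At a calm time with $z\ge z(0)$, the integrand is positive, because $\pi_0\ge\sqrt\nu/2$ and $\lambda\sigma=o(\sqrt\nu)$. Let $\tau'$ be the last time up to $\tau$ with $z\le z(0)$. Then~\eqref{eq:z} gives $R_z\log(z(\tau)/z(0))\lesssim\nu\tau+\Lambda^{64}$.

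Now use~\eqref{eq:z} with $\tau'=0$. Since $(2z-2)\pi_0=O(\nu)$ after $\tau_1$,
\[
\int_0^\tau\pi_0\ge(1-\sigma)\sum_i\int_0^\tau\pi_{3+i}-O(\nu\tau+\Lambda^{64}).
\]
As $\nu=o(\lambda\sigma)$, this proves~\eqref{eq:gain} for $l=0$.

\medskip
By~\eqref{eq:s3} and~\eqref{eq:gain},
\[
D_l\ge K/20+c\lambda\sigma\tau-O(\Lambda^{72}+\omega\tau)\ge K/40+c\lambda\sigma\tau/2 .
\]
So~\eqref{eq:H} does not fail, and $u$ reaches $1/2$ at a time $\tau_2\asymp L_u/\nu$ within visit $N$. There $D_l\gtrsim\lambda\sigma L_u/\nu=\Lambda L_u$. The bound on the $z_j$ is~\eqref{eq:gap}.\qed

\subsection{Proof of Proposition~\ref{prop:conv}}

For $\tau\ge\tau_2$ we maintain~\eqref{eq:H} and the bounds $z_j\le\Lambda^{-9}$ for $j<N$. Then $F\le3\nu$, so $z$ and $z_N$ are $1+O(\sqrt\nu)$, and $|b_i|\lesssim\sqrt{\nu/\lambda}=o(1)$. It follows that
\[
p_i=\tfrac13+o(1),\qquad s_i^2=\tfrac5{18}+o(1),\qquad\ell=1-u+o(1).
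\]
Since $|\ell|\le\sqrt6$, the ordinary registers sum to less than $20$. Since $u$ increases whenever $u\le0.9$, it never falls below $u(\tau_2)\ge1/2$.

The registers $u,s_i,z_N,z$ are thus bounded below by a constant. Apply the bound on $|g_x|$ in~\eqref{eq:s2} to them, in this order, and use~\eqref{eq:forces}. This gives
\begin{equation}\label{eq:tri}
\nu|\ell|\lesssim\gamma\sqrt{R_u}+e,\qquad\lambda|b_i|\lesssim\beta\gamma\sqrt{R_u}+e,\qquad|\zeta|+|\pi_0|\lesssim\gamma\sqrt{R_u}+e .
\end{equation}
Hence $Q\lesssim(\gamma^2R_u+e^2)/\nu$. By~\eqref{eq:s1} and $\omega^2=o(\nu)$, we conclude that $F\lesssim\gamma^2R_u/\nu$. With all integrals starting at $\tau_2$, Lemma~\ref{lem:pl} gives
\[
\int\gamma\lesssim\sqrt{R_u},\qquad\int\sqrt F\lesssim R_u/\sqrt\nu,\qquad\text{and so}\qquad\int e\lesssim\beta R_u .
\]

By~\eqref{eq:tri} and~\eqref{eq:s3}, each depth changes by $O(R_u)$. It started at $\Omega(\Lambda L_u)$, so~\eqref{eq:H} persists.

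By~\eqref{eq:tri} we also have $\int|\Gamma_i|\lesssim\beta R_u$. Moreover $\nu\int\ell\ge-O(\beta R_u)$, by~\eqref{eq:s2} and $u\ge u(\tau_2)$. So the change in $R_j\log z_j-R_N\log z_N$ is
\[
-\Big(1-\frac jN\Big)\nu\int\ell+O(\beta R_u)\le O(\beta R_u)=o(L_u/N).
\]
We also have $R_N|\log z_N|\lesssim\sqrt\nu L_N=o(L_u/N)$. Proposition~\ref{prop:escape} then gives $R_j\log z_j\le-cL_j$, so $z_j\le\Lambda^{-10}$ for $j<N$. This closes the induction.

The estimates therefore hold for all time. The length $\sum_t\eta\norm{\nabla f(U_t)}_F$ of the trajectory is finite because $\int\gamma<\infty$, so $U_t$ converges. Since $F$ is non-increasing and $\int\sqrt F<\infty$, we have $f\to0$.\qed

\section{Restricted Isometry Property of the Construction}\label{app:rip}

\begin{proof}[Proof of Proposition~\ref{prop:rip}]
Let $Z$ have rank at most $k$ and $\norm Z_F=1$. Decompose it orthogonally as $Z=Z_1+Z_2+Z_3$. Here $Z_1$ consists of the seven blocks $Z^l$, the matrix $Z_2$ is a multiple of the identity on each $I_x$, and $Z_3\perp\mathcal V$.

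Let $t_x$ be the trace of $Z$ on $I_x$. Then $\sum_x|t_x|\le\norm Z_*\le\sqrt k$. Every $|I_x|$ and every $R_x$ is at least $\Lambda^2$, so
\[
\norm{Z_2}_F^2=\sum_x\frac{t_x^2}{|I_x|}\le\frac k{\Lambda^2}=o(\delta),\qquad\big|\norm{\cA_1(Z)}-\norm{Z_1}_F\big|\lesssim\sum_x\frac{|t_x|}{R_x}=o(\delta).
\]

We use the matrix deviation inequality~\cite[Theorem 9.1.1]{ver}. If $G$ is a standard Gaussian matrix with $m'$ rows and $g$ is a standard Gaussian vector, then for any bounded set $S$,
\[
\mathbb E\sup_{y\in S}\big|\norm{Gy}-\sqrt{m'}\,\norm y\big|\lesssim\mathbb E\sup_{y\in S}|\inner{g,y}| .
\]
Let $S$ be the set of all matrices $Z_3$ that arise above. By Jensen's inequality, projecting a set does not increase the right side. So the right side is at most $\sqrt k$ times the expected spectral norm of a $d\times d$ Gaussian matrix, which is $O(\sqrt{kd})$.

Take $m'=Ckd/\delta^2$ and $\cA_2(Z)=GZ_3/\sqrt{m'}$, with $Z_3$ viewed as a vector. For some $G$ we then have $|\norm{\cA_2(Z)}-\norm{Z_3}_F|\le\delta/10$ for all such $Z$. Altogether $|\norm{\cA(Z)}-1|\le\delta/10+o(\delta)$, which implies $(k,\delta)$-RIP.
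\end{proof}

\end{document}
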